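# IDENTIFYING THE VALUE FUNCTION OF A LINEAR PROGRAM FROM ITS TAIL PROBABILITIES UNDER NORMAL UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much of a stochastic linear program can be read from the distribution of its optimal value. The right hand side is normal, possibly singular, and the optimal value is assumed finite on its support. We prove that any such distribution arises from only finitely many value functions, up to an orthogonal change of the standardized input and the removal of unused coordinates. For every program and every covariance matrix, it arises from exactly one unless the mean lies on one of finitely many hyperplanes or quadrics. The competing programs may have any size, mean, and covariance. For loss networks with positive definite shock covariance and a routing matrix with zero diagonal and spectral radius below one, it follows that for almost every mean, the tail probabilities on any interval of positive thresholds determine the network and its shock distribution up to relabeling.

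## 1 INTRODUCTION

The risk of a large system is often reported through one curve: the probability $p(v)$ that its total loss reaches a threshold $v$. In interbank networks (Eisenberg and Noe 2001) and distribution networks (Blanchet et al. 2019), this loss is the optimal value of a linear program with a random right hand side. For a normal right hand side, Ahn and Zheng (2021) split $p(v)$ into contributions of dual feasible bases, attach a decay rate to each, and show that $p(v)$ decays at the smallest of these rates. At the logarithmic scale, the curve therefore retains a single number from the program.

In this paper, we ask what the exact curve retains. Could two different systems report the same curve? One might expect a continuum of them, because a function of many variables has been compressed into a function of one. Indeed, every convex function of a normal vector is distributed as a convex function of a single normal variable (Section 4). We show that the answer is very different within the class of linear programs.

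The literature of stochastic linear programming treats the forward problem, in which the program is given. It offers exact formulas for the distribution of the optimal value (Bereanu 1963; Ewbank et al. 1974) and efficient estimators of its tail (Ahn and Kim 2018; Blanchet et al. 2019; Ahn and Zheng 2021). We know of no work on the inverse problem for general programs.

The closest results concern one particular program, whose value is the maximum (or minimum) of the coordinates of a normal vector. This line of work goes back to Anderson and Ghurye (1977) and Basu and Ghosh (1978); see Mukherjea (2010) for a survey. Identification has been established for a common correlation (Dai and Mukherjea 2001) and for three coordinates under sign conditions (Davis and Mukherjea 2007; Restrepo et al. 2015). Mulgund (2026, Appendix C) allows singular covariances and identifies the vector of independent standard normals among centered vectors of the same length. The method nearest to ours is that of Restrepo et al. (2015), who cut a triangle into signed right triangles and prove that their contributions are linearly independent. For a general program, neither the dimension nor the arrangement of the bases is known, contributions of different bases can cancel, and even the number of bases is not determined by the curve (Example 3).

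Our contribution consists of three theorems. They hold for all programs with a normal right hand side and a finite optimal value, with no nondegeneracy assumption. First, the curve reveals the standardized distance from the mean to the affine hull of every face of the sublevel set, at all but finitely many levels. Second, only finitely many value functions share a curve, up to the unavoidable changes of coordinates. Third, for every program and covariance matrix, the value function is unique for all means outside finitely many hyperplanes and quadrics. Examples show that the finite number can be arbitrarily large and that the exceptional means can fill a hyperplane.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\overline\Phi=1-\Phi$. The Euclidean norm is $\|\cdot\|$, and $\mathbf e_i$ is the $i$-th unit vector. The convex, affine, and linear hulls are denoted by conv, aff, and span, and $\operatorname{vert}C$ is the vertex set of a polytope $C$. A *quadric* is the zero set of a nonzero polynomial of degree at most two, so hyperplanes are included. A tilde marks the objects of a competing model.

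Section 2 states the problem and describes the geometry of the sublevel sets. Section 3 presents the identification results. Section 4 applies them to networks and examines their sharpness, and Section 5 concludes. All proofs are in the appendix.

## 2 PROBLEM FORMULATION

### 2.1 The Main Problem

Let $\mathbf A$ be an $m\times n$ matrix of full row rank, and let

$$h(\mathbf b)=\min\{\mathbf c^\top\mathbf x:\mathbf A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\},\qquad p(v)=\mathsf P(h(\mathbf b)\ge v),\tag{1}$$

where $\mathbf b$ is normal with mean $\boldsymbol\mu$ and covariance matrix $\boldsymbol\Sigma$. We allow $\boldsymbol\Sigma$ to be singular, so some entries of $\mathbf b$ may be deterministic. We call $(\mathbf A,\mathbf c,\boldsymbol\mu,\boldsymbol\Sigma)$ a *model* if $h$ is finite and nonconstant on the support $\mathscr M=\boldsymbol\mu+\operatorname{range}\boldsymbol\Sigma$.

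By duality, $h(\mathbf b)$ equals the largest of the values $\mathbf c_B^\top\mathbf A_B^{-1}\mathbf b$ over the dual feasible bases $B$, for all $\mathbf b\in\mathscr M$. Substitute $\mathbf b=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\mathbf z$, discard repeated and redundant affine functions, and restrict $\mathbf z$ to the span of the remaining gradients. Then $h(\mathbf b)$ is distributed as $f(\mathbf Z)$, where $\mathbf Z$ is standard normal in $\mathbb R^d$, $d\ge1$, and

$$f(\mathbf z)=\max_{\mathbf y\in Y}\,(\mathbf y^\top\mathbf z+\beta_{\mathbf y}).\tag{2}$$

Here the finite set $Y$ spans $\mathbb R^d$, and each piece in (2) is the unique maximizer somewhere. We call $f$ the *reduced value function*.

Two models are *equivalent* if $\tilde d=d$ and $\tilde f(\mathbf z)=f(\mathbf U\mathbf z)$ for an orthogonal matrix $\mathbf U$. This says exactly that their vectors of nonredundant basis values, $(\mathbf y^\top\mathbf Z+\beta_{\mathbf y})_{\mathbf y\in Y}$, have the same joint distribution up to order. Equivalent models have the same curve $p$, and we study the converse.

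**Remark 1** Every function of the form (2) comes from a model: take $h(\mathbf b)=\max_ib_i$, and let the entries of $\mathbf b$ be the pieces evaluated at $\mathbf Z$. Our theorems are thus statements about arbitrary convex piecewise linear functions of a normal vector.

### 2.2 Cells and Sublevel Sets

Let $C(\mathbf z)$ be the convex hull of the maximizers $\mathbf y$ in (2). Its vertices are exactly these maximizers. The polytopes $C(\mathbf z)$, called *cells*, form a subdivision $\mathscr T$ of $\operatorname{conv}Y$: they cover it, their nonempty faces are cells, and any two meet in a common face, possibly empty (De Loera et al. 2010, Chapter 2). Let $r(C)$ be the distance from $\mathbf 0$ to $\operatorname{aff}C$.

The set $\{\mathbf z:C(\mathbf z)=C\}$ is a relatively open polyhedron whose direction space is the orthogonal complement of that of $C$. Hence $f$ is constant on it if and only if $r(C)=0$. We call these finitely many constants the *critical levels*. If $r(C)>0$, then $f$ maps the set onto an open interval. A finite endpoint of this interval is critical, since it is attained on a face of the closure on which $f$ is constant.

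A nonempty open interval $J\subset(\inf f,\infty)$ is *regular* if it contains no critical level. For such $J$, let $\mathscr T_J$ consist of the empty cell and the cells $C(\mathbf z)$ with $f(\mathbf z)\in J$. By the preceding paragraph, for every $v\in J$, the nonempty faces of $K_v=\{\mathbf z:f(\mathbf z)\le v\}$ are

$$F_C(v)=\{\mathbf z\in K_v:\mathbf y^\top\mathbf z+\beta_{\mathbf y}=v\text{ for all }\mathbf y\in\operatorname{vert}C\},\qquad C\in\mathscr T_J.$$

The normal cone of $F_C(v)$ is generated by $C$, so every face of $C$ also belongs to $\mathscr T_J$. The codimension of $F_C(v)$ is $\dim\operatorname{span}C$, which we call the *rank* of $C$. Because $Y$ spans $\mathbb R^d$, the polyhedron $K_v$ has a vertex, and the largest rank is $d$.

If $r(C)>0$, let $\mathbf z_C(v)$ be the point of $\operatorname{span}C$ satisfying $\mathbf y^\top\mathbf z_C(v)=v-\beta_{\mathbf y}$ for all $\mathbf y\in\operatorname{vert}C$. Set $\mathbf z_\emptyset=\mathbf 0$. This point is affine in $v$, and $\operatorname{aff}F_C(v)=\mathbf z_C(v)+(\operatorname{span}C)^\perp$. We define the *rate polynomial*

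$$q_C(v)=\|\mathbf z_C(v)\|^2/2.$$

For nonempty $C$, the derivative $\mathbf x_C$ of $\mathbf z_C$ is the point of $\operatorname{span}C$ with $\mathbf y^\top\mathbf x_C=1$ on $C$, so $\|\mathbf x_C\|=1/r(C)$. Consequently,

$$q_C(v)=\frac{v^2}{2r(C)^2}+O(v),\qquad q_{\{\mathbf y\}}(v)=\frac{(v-\beta_{\mathbf y})^2}{2\|\mathbf y\|^2}.\tag{3}$$

Write $C\prec D$ if $C$ is a facet of $D\in\mathscr T_J$, regarding $\emptyset$ as the facet of a point. Then $F_D(v)$ is a facet of $F_C(v)$. Its outer unit normal $\mathbf u_{C,D}$ lies in $\operatorname{span}D\cap(\operatorname{span}C)^\perp$, and

$$\mathbf z_D(v)=\mathbf z_C(v)+\ell_{C,D}(v)\,\mathbf u_{C,D}\tag{4}$$

for an affine function $\ell_{C,D}$. Its slope $a_{C,D}$ may be positive, negative, or zero.

A *chain* is a sequence $\emptyset=C_0\prec C_1\prec\dots\prec C_k$ in $\mathscr T_J$, and we abbreviate $\ell_j=\ell_{C_{j-1},C_j}$. The normals along a chain are orthonormal, so

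$$\ell_j=\mathbf u_{C_{j-1},C_j}^\top\mathbf z_{C_k},\qquad q_{C_k}=(\ell_1^2+\dots+\ell_k^2)/2.\tag{5}$$

## 3 IDENTIFICATION RESULTS

We first decompose $p$ over chains rather than over bases. A *letter* is an affine function of $v$ with positive slope, and a *word* is a finite sequence of letters. Fix a regular interval $J$ and a point $v_0\in J$. For a letter $\ell$ and a word $\omega$, define

$$I_\emptyset(v)=1,\qquad I_{\ell\omega}(v)=\int_{v_0}^vI_\omega(s)\,\mathrm d\Phi(\ell(s)).$$

A chain with no zero slope has the word $(\pm\ell_1)\cdots(\pm\ell_k)$, with the signs chosen to make all slopes positive. The *sign* of the chain is the product of these signs.

Let $G_C(v)>0$ be the standard normal measure of $F_C(v)-\mathbf z_C(v)$ in the space $(\operatorname{span}C)^\perp$. In particular, $G_\emptyset=1-p$, and $G_C=1$ if $C$ has rank $d$. Let $\kappa_\omega$ be the sum, over all chains with word $\omega$, of the sign of the chain times $G_{C_k}(v_0)$.

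**Proposition 1** On $J$, we have $1-p=\sum_\omega\kappa_\omega I_\omega$. The functions $I_\omega$ are linearly independent on $J$, so the restriction of $p$ to $J$ determines every $\kappa_\omega$.

The differential identity behind this expansion is of Schläfli's type; see Koyama (2013) for the full differential system of a polyhedral normal probability. Linear independence of iterated integrals is a classical theme (Chen 1977), and our proof follows the scheme of Deneufchâtel et al. (2011).

Proposition 1 does not yet show that a given face leaves a trace in $p$. Chains with a zero slope drop out, and chains of opposite signs can cancel. The key observation is that a chain which always moves to the nearest available facet has only positive slopes, and that a suitably chosen chain of this kind cannot be cancelled. Let $\mathscr S_k(J)$ be the set of rate polynomials of the cells of rank $k$ in $\mathscr T_J$.

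**Theorem 1** If $J$ is regular for two models and $\tilde p=p$ on $J$, then $\tilde{\mathscr S}_k(J)=\mathscr S_k(J)$ for all $k\ge1$. In particular, $\tilde d=d$.

For comparison, the decay rate in Theorem 2 of Ahn and Zheng (2021) equals $1/(2\max_{\mathbf y\in Y}\|\mathbf y\|^2)$ in our setting. By (3), it is the leading coefficient of a single polynomial of rank one.

### 3.1 Finitely Many Models Share a Curve

Theorem 1 gives the set of distances $r(C)$. It does not say how many cells attain each distance or how the cells fit together. A volume bound and Cauchy's rigidity theorem show that the distances nevertheless allow only finitely many subdivisions, which leads to the next result.

**Theorem 2** For every model, the models of all sizes whose optimal value has the same distribution form finitely many equivalence classes.

### 3.2 Uniqueness for Almost Every Mean

Moving $\boldsymbol\mu$ within $\mathscr M$ replaces $f$ by $f(\cdot+\boldsymbol\xi)$, where $\boldsymbol\xi$ is an affine function of the mean that maps $\mathscr M$ onto $\mathbb R^d$. The subdivision $\mathscr T$ does not change, so one finite list of competing subdivisions serves all means. Matching a member of this list imposes linear and quadratic equations on $\boldsymbol\xi$. We show that when these equations hold identically, the competitor is equivalent to the given model.

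**Theorem 3** For every reduced value function $f$, there are finitely many quadrics in $\mathbb R^d$ with the following property. If $\boldsymbol\xi$ lies on none of them, then every model whose optimal value is distributed as $f(\mathbf Z+\boldsymbol\xi)$ satisfies $\tilde f(\mathbf z)=f(\mathbf U\mathbf z+\boldsymbol\xi)$ for an orthogonal matrix $\mathbf U$.

Thus, for fixed $\mathbf A$, $\mathbf c$, and $\boldsymbol\Sigma$, the curve determines the model up to equivalence for all means outside finitely many quadrics in $\mathscr M$. Nothing generic is required of the competitor.

If only the tail $v>v_1$ is known, Theorems 2 and 3 apply to $\max(f,v_1)$ by Remark 1. With a positive definite covariance matrix, as in Ahn and Zheng (2021), an arbitrarily short part of the tail suffices.

**Corollary 1** Suppose that two models have positive definite covariance matrices and that $\tilde p=p$ on a nonempty open subinterval of $(0,\infty)$. Then $\max(h(\mathbf b),0)$ and $\max(\tilde h(\tilde{\mathbf b}),0)$ have the same distribution, so Theorems 2 and 3 apply to these positive parts.

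## 4 APPLICATION AND EXAMPLES

We turn to the network program studied by Ahn and Zheng (2021),

$$h(\boldsymbol\eta)=\min\{\mathbf 1^\top\mathbf x:(\mathbf I-\boldsymbol\Pi)^\top\mathbf x\ge\boldsymbol\eta,\ \mathbf x\ge\mathbf 0\},\tag{6}$$

where $\pi_{ij}$ is the share of the excess at node $i$ that passes to node $j$. By a *network* we mean a triple $(\boldsymbol\Pi,\boldsymbol\mu,\boldsymbol\Sigma)$ of any size $m$ with two properties. The matrix $\boldsymbol\Pi$ is nonnegative, with zero diagonal and spectral radius less than one. The shock $\boldsymbol\eta$ is normal, with mean $\boldsymbol\mu$ and positive definite covariance matrix $\boldsymbol\Sigma$.

**Corollary 2** Fix $\boldsymbol\Pi$ and $\boldsymbol\Sigma$ as above. For all $\boldsymbol\mu$ outside finitely many quadrics in $\mathbb R^m$, any network with the same tail probabilities on a nonempty open subinterval of $(0,\infty)$ equals $(\boldsymbol\Pi,\boldsymbol\mu,\boldsymbol\Sigma)$ after a relabeling of its nodes.

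For such means, the aggregate loss alone separates losses transmitted through $\boldsymbol\Pi$ from losses caused by correlated shocks. Sparse and symmetric networks are covered, since only the mean is restricted.

The following examples show what cannot be improved in Theorems 2 and 3.

**Example 1 (many models with one curve)** Choose $N\ge3$ distinct angles in $(0,\pi)$ that sum to $2\pi$. Place unit vectors $\mathbf y_1,\dots,\mathbf y_N$ in the plane with these angles as consecutive gaps, and let $f(\mathbf z)=\max_i\mathbf y_i^\top\mathbf z$. Then $f(\mathbf Z)=\|\mathbf Z\|\cos\Theta$, where $\Theta$ is the angle from $\mathbf Z$ to the nearest $\mathbf y_i$. This angle is independent of $\|\mathbf Z\|$, and its distribution does not depend on the order of the gaps. Hence $(N-1)!/2$ inequivalent models share one curve.

**Example 2 (a hyperplane of exceptional means)** In the plane, let $Y_+$ and $Y_-$ both contain $\pm\mathbf e_1$, $\pm\mathbf e_2$, and $(1,1)/\sqrt2$. Add $(-1,1)/\sqrt2$ to $Y_+$ and $(-1,-1)/\sqrt2$ to $Y_-$, and take all intercepts to be zero. Then $f_+=f_-$ for $z_1\ge0$, and $f_+(z_1,z_2)=f_-(z_1,-z_2)$ for $z_1\le0$. Thus $f_+(\mathbf Z+\boldsymbol\xi)$ and $f_-(\mathbf Z+\boldsymbol\xi)$ have the same distribution whenever $\xi_2=0$. The models are inequivalent, since only $Y_-$ is symmetric about the origin.

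**Example 3 (the number of pieces is not determined)** For $d=1$, let

$$f(z)=\max\{-2(z+1),\,z-1,\,3(z-1)\},\qquad\tilde f(z)=\max\{-3(z+1),\,-2(z+1),\,z-1,\,2(z-1)\}.$$

Their sublevel sets coincide for $v\le0$ and are mirror images for $v>0$. Hence three nonredundant pieces and four give the same curve.

**Remark 2** Feasibility, convexity, and piecewise linearity are all needed.

(i) Let $\boldsymbol\Sigma=\mathbf I$, and let the value be $\max(b_1,0)$ if $b_2,b_3\ge0$, with the program infeasible otherwise. The distribution depends on $(\mu_2,\mu_3)$ only through $\Phi(\mu_2)\Phi(\mu_3)$, so a continuum of means gives the same curve.

(ii) Let $\psi(\mathbf z)=\max(0,\min(z_1,z_2))$, and let $\mathbf R_\theta$ be the rotation by $\theta$. The nonconvex piecewise linear functions $\psi(\mathbf z)+\psi(\mathbf R_\theta\mathbf z)$, $\theta\in[\pi/2,\pi]$, all give the same distribution.

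(iii) For any nonconstant convex $f$, the inequality of Ehrhard (1983) makes $v\mapsto\Phi^{-1}(\mathsf P(f(\mathbf Z)\le v))$ concave. Its generalized inverse is a convex function that maps one standard normal variable to the distribution of $f(\mathbf Z)$. Among all convex functions, not even $d$ is determined.

## 5 CONCLUDING REMARKS

Our results concern exact probabilities. For large thresholds, most faces contribute exponentially little to $p$, and we make no claim about recovery from noisy estimates. Stability bounds would be a natural next step. Two other questions remain. One is whether the exceptional means can be dispensed with for networks with independent shocks. The other is whether Corollary 2 extends to stochastic matrices $\boldsymbol\Pi$, such as the one in the experiments of Ahn and Zheng (2021). In that case (6) is infeasible with positive probability, so our theorems do not apply.

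## A PROOFS OF THEORETICAL RESULTS

Let $\mathbb K$ be the field of quotients of finite sums $\sum_jP_je^{g_j}$, where $P_j$ and $g_j$ are real polynomials and $g_j(0)=0$. It is a field of meromorphic functions, it is closed under differentiation, and it contains $\phi\circ\ell$ for every letter $\ell$.

**Lemma 1** No nontrivial finite real linear combination $\sum_\ell\alpha_\ell\,\Phi\circ\ell$ over distinct letters belongs to $\mathbb K$.

*Proof.* Two distinct exponents $g_j$ differ by a nonconstant polynomial. Hence, as $v\to\infty$, every nonzero element of $\mathbb K$ has the form $\rho(v)e^{g(v)}(1+O(e^{-\delta v}))$, where $\rho$ is rational, $g$ is a polynomial with $g(0)=0$, and $\delta>0$.

Suppose the lemma fails. Then $\sum_\ell\alpha_\ell\,\overline\Phi\circ\ell\in\mathbb K$ as well. Among the letters with $\alpha_\ell\ne0$, let $\lambda$ be the one that is smallest for large $v$. For each of the others, $\ell^2-\lambda^2$ grows at least linearly. Dividing by $\alpha_\lambda\,\phi\circ\lambda$ therefore gives an element of $\mathbb K$ equal to $M(\lambda(v))+O(e^{-\delta v})$ for some $\delta>0$, where $M=\overline\Phi/\phi$.

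Since $M(t)\sim1/t$, this element has $g=0$. Thus $M$ agrees with a rational function up to an exponentially small error, and the two have the same asymptotic series in $1/t$. The series of a rational function converges for large $t$. The series of $M$ is $\sum_{j\ge0}(-1)^j(2j-1)!!\,t^{-2j-1}$, which diverges for every $t$. This is a contradiction. □

**Proof of Proposition 1.** For $C\in\mathscr T_J$, the set $F_C(v)-\mathbf z_C(v)$ is cut out of $(\operatorname{span}C)^\perp$ by the inequalities $\mathbf u_{C,D}^\top\mathbf z\le t_D$, where $D\succ C$ and $t_D=\ell_{C,D}(v)$. By Fubini's theorem, the partial derivative of its normal measure in $t_D$ is $\phi(t_D)$ times the normal measure of the corresponding facet. These partial derivatives are continuous, because the normals are distinct and the polyhedron has nonempty interior. The chain rule gives

$$G_C(v)=G_C(v_0)+\sum_{D\succ C}\int_{v_0}^vG_D(s)\,\mathrm d\Phi(\ell_{C,D}(s)).$$

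We iterate this identity from $C=\emptyset$; the iteration stops at rank $d$. Since $\mathrm d\Phi(-\ell)=-\mathrm d\Phi(\ell)$, and $\mathrm d\Phi(\ell)=0$ for constant $\ell$, we obtain the stated expansion.

The functions $I_\omega$ are entire, so a linear relation on $J$ holds everywhere. We prove that they are independent even over $\mathbb K$. Otherwise, choose a nontrivial relation $\sum_\omega E_\omega I_\omega=0$, $E_\omega\in\mathbb K$, whose greatest word length $k$ is minimal and which, subject to this, has the fewest words of length $k$. Then $k\ge1$. After division, we may assume that $E_{\lambda\nu}=1$ for some letter $\lambda$ and some word $\nu$ of length $k-1$. Differentiation yields

$$\sum_\omega\Big(E_\omega'+\sum_\ell E_{\ell\omega}\,(\Phi\circ\ell)'\Big)I_\omega=0.$$

This relation has fewer words of length $k$ and no longer ones, so all of its coefficients vanish. The coefficients of length $k$ show that every $E_{\ell\nu}$ is a real constant. The coefficient of $I_\nu$ then shows that $E_\nu+\sum_\ell E_{\ell\nu}\,\Phi\circ\ell$ is constant. As $E_{\lambda\nu}=1$, this contradicts Lemma 1. □

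For a word $\omega$, let $q_\omega$ be half the sum of the squares of its letters.

**Lemma 2** For every $q\in\mathscr S_k(J)$, there is a word $\omega$ of length $k$ with $q_\omega=q$ and $\kappa_\omega>0$.

*Proof.* Consider all chains of length $k$ with $q_{C_k}=q$, including those with zero slopes. Write $a_j$ for the slope of $\ell_j$. Call such a chain *minimal* if $(|a_1|,\dots,|a_k|)$ is lexicographically smallest among them. We claim that all slopes of a minimal chain are positive.

Let $C=C_k$, and consider the translated cone

$$T=\{\mathbf x:\mathbf y^\top\mathbf x\le1\text{ for all }\mathbf y\in C\}=\mathbf x_C+\{\mathbf x:\mathbf y^\top\mathbf x\le0\text{ for all }\mathbf y\in C\}.$$

Its nonempty faces $T_D$ correspond to the faces $D$ of $C$, with $T_\emptyset=T$. The face $T_D$ has affine hull $\mathbf x_D+(\operatorname{span}D)^\perp$. By the derivative of (4), it is cut out of this hull by the inequalities

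$$\mathbf u_{D,E}^\top(\mathbf x-\mathbf x_D)\le a_{D,E},\tag{7}$$

where $E$ ranges over the faces of $C$ with $D\prec E$.

We show by induction that $\mathbf x_{C_j}$ lies in the relative interior of $T_{C_j}$. This is true for $j=0$, since $\mathbf x_\emptyset=\mathbf 0$. Suppose it holds for $D=C_j$, where $j<k$. Then every $a_{D,E}$ in (7) is positive, and in particular $a_{j+1}>0$. Each such $E$ can be continued to a chain ending in $C$, so minimality gives $a_{j+1}\le a_{D,E}$. For $E\ne C_{j+1}$, the unit normals are distinct, and therefore

$$\mathbf u_{D,E}^\top(\mathbf x_{C_{j+1}}-\mathbf x_D)=a_{j+1}\,\mathbf u_{D,E}^\top\mathbf u_{D,C_{j+1}}<a_{j+1}\le a_{D,E}.$$

Thus $\mathbf x_{C_{j+1}}$ satisfies (7) with equality for $E=C_{j+1}$ and strictly for all other $E$. It lies in the relative interior of $T_{C_{j+1}}$, and the claim follows.

Let $\omega$ be the word of a minimal chain. By (5), any chain with word $\omega$ ends in a cell with rate polynomial $q$. It has the same absolute slopes, so it is also minimal and its sign is positive. Hence $\kappa_\omega$ is a nonempty sum of positive numbers. □

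**Proof of Theorem 1.** By (5) and Lemma 2, $\mathscr S_k(J)$ is the set of polynomials $q_\omega$ over the words $\omega$ of length $k$ with $\kappa_\omega\ne0$. By Proposition 1, applied to both models with the same $v_0$, this set is determined by $p$ on $J$. Finally, $d$ is the largest $k$ for which $\mathscr S_k(J)$ is nonempty. □

The next lemma uses Cauchy's rigidity theorem in dimension $k\ge3$ (Alexandrov 2005, Chapter 3): if an isomorphism between the face lattices of two convex $k$-polytopes is induced on each facet by an isometry, then it is induced by an isometry of the polytopes.

**Lemma 3** Fix $d$ and a finite set $R\subset[0,\infty)$. Up to orthogonal maps, there are only finitely many subdivisions of convex polytopes in $\mathbb R^d$ in which every nonempty cell $C$ has $r(C)\in R$.

*Proof.* Every vertex has its norm in $R$, so all cells lie in the ball of radius $\max R$. We first show, by induction on $k$, that the $k$-dimensional cells of all such subdivisions have finitely many shapes, that is, congruence classes.

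The case $k=0$ is trivial. An edge has length $\big|\sqrt{r_1^2-r^2}\pm\sqrt{r_2^2-r^2}\big|$ for some $r,r_1,r_2\in R$, which settles $k=1$. Let $k\ge2$. The surface area of a $k$-cell is at most that of a $k$-ball of radius $\max R$, since surface area is monotone under inclusion of convex bodies. By induction, the volumes of its facets are bounded away from zero. Hence the number of its facets, and with it the number of its vertices, is bounded.

If $k=2$, let $\mathbf o$ be the point of the plane of the cell nearest to $\mathbf 0$. The distances from $\mathbf o$ to the vertices have the form $\sqrt{r_1^2-r^2}$ and so lie in a finite set. Omit the vertex equal to $\mathbf o$, if there is one, and list the others consecutively along the boundary. Two consecutive vertices form with $\mathbf o$ a possibly degenerate triangle whose side lengths lie in finite sets. The oriented angle that they subtend at $\mathbf o$ therefore has finitely many possible values, and the polygon has finitely many possible shapes.

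If $k\ge3$, there are finitely many possible face lattices, and finitely many possible distances between two vertices of a common facet. Cauchy's theorem completes the induction.

Now let $e$ be the dimension of the subdivided polytope. The volumes of its $e$-cells are bounded away from zero, so their number is bounded. Any two of them are connected through common facets, as one sees by following a generic segment between them. Place the $e$-cells in $\mathbb R^e$ one at a time, each sharing a facet with an earlier one. After the first, every cell has finitely many possible positions. Hence there are finitely many possible matrices of distances between the vertices of the subdivision. As the norms of the vertices lie in $R$, there are finitely many possible Gram matrices. A Gram matrix determines the vertices up to an orthogonal map, and a finite vertex set supports finitely many subdivisions. □

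**Proof of Theorem 2.** Let $R=\{0\}\cup\{r(C):C\in\mathscr T\}$, and consider a competitor with the same distribution. We have $\inf\tilde f=\inf f$, as both equal the lower end of the support. Every cell $\tilde C$ with $r(\tilde C)>0$ belongs to $\tilde{\mathscr T}_J$ for some interval $J$ that is regular for both models. Theorem 1 and (3) give $\tilde d=d$ and $r(\tilde C)\in R$. By Lemma 3, after an orthogonal change of coordinates, $\tilde{\mathscr T}$ belongs to a finite list $\mathscr L$ that depends only on $d$ and $R$.

Theorem 1 for rank one and (3) also show that

$$\text{for every }\tilde{\mathbf y}\in\tilde Y\setminus\{\mathbf 0\},\text{ there is }\mathbf y\in Y\text{ with }\tilde\beta_{\tilde{\mathbf y}}=\beta_{\mathbf y}.\tag{8}$$

If $\mathbf 0\in\tilde Y$, then $\tilde\beta_{\mathbf 0}=\inf\tilde f=\inf f$. Hence each member of $\mathscr L$ admits finitely many choices of intercepts. □

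**Proof of Theorem 3.** A superscript $\boldsymbol\xi$ marks the objects of $f^{\boldsymbol\xi}=f(\cdot+\boldsymbol\xi)$. This function has the same subdivision, critical levels, and collections $\mathscr T_J$ as $f$. Moreover,

$$\beta^{\boldsymbol\xi}_{\mathbf y}=\beta_{\mathbf y}+\mathbf y^\top\boldsymbol\xi,\qquad\mathbf z_C^{\boldsymbol\xi}(v)=\mathbf z_C(v)-\mathbf N_C\boldsymbol\xi,\qquad K_v^{\boldsymbol\xi}=K_v-\boldsymbol\xi,$$

where $\mathbf N_C$ is the orthogonal projection onto $\operatorname{span}C$. In particular, the list $\mathscr L$ from the previous proof does not depend on $\boldsymbol\xi$.

*Step 1: the exceptional set.* Take any $\tilde{\mathscr T}\in\mathscr L$ with vertex set $\tilde Y$, any map $\sigma:\tilde Y\setminus\{\mathbf 0\}\to Y$, and any cell $\tilde C$ with $r(\tilde C)>0$. Fix a basis of $\operatorname{span}\tilde C$ among its vertices. For $\boldsymbol\zeta\in\mathbb R^d$, let $\mathbf w(v,\boldsymbol\zeta)$ be the point of $\operatorname{span}\tilde C$ at which

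$$\tilde{\mathbf y}^\top\mathbf w(v,\boldsymbol\zeta)-v+\beta_{\sigma(\tilde{\mathbf y})}+\sigma(\tilde{\mathbf y})^\top\boldsymbol\zeta\tag{9}$$

vanishes for every $\tilde{\mathbf y}$ in that basis. This point is affine in $(v,\boldsymbol\zeta)$. Over all these choices, collect the polynomials (9) for all $\tilde{\mathbf y}\in\operatorname{vert}\tilde C$, together with

$$\|\mathbf w(v,\boldsymbol\zeta)\|^2-\|\mathbf z_C(v)-\mathbf N_C\boldsymbol\zeta\|^2,\tag{10}$$

$$\|\mathbf z_C(v)-\boldsymbol\zeta\|^2-\|\mathbf z_D(v)-\boldsymbol\zeta\|^2,\tag{11}$$

for all $C,D\in\mathscr T$ with $r(C),r(D)>0$. This is a finite family of polynomials in $(v,\boldsymbol\zeta)$ of degree at most two. We impose two conditions on $\boldsymbol\xi$.

(a) Every member of the family that vanishes for all $v$ at $\boldsymbol\zeta=\boldsymbol\xi$ is the zero polynomial.

(b) For every critical level $v>\inf f$, the identity is the only isometry of $\mathbb R^d$ that preserves $K_v$ and fixes $\boldsymbol\xi$.

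Condition (a) holds outside finitely many quadrics, one for each nonzero member, given by a nonzero coefficient of a power of $v$. An isometry preserving $K_v$ is determined by the permutation that it induces on the facets, since their normals span $\mathbb R^d$. There are thus finitely many such isometries, and (b) holds outside finitely many hyperplanes.

Fix $\boldsymbol\xi$ satisfying (a) and (b), and a competitor $\tilde f$ of $f^{\boldsymbol\xi}$. We may assume that $\tilde{\mathscr T}\in\mathscr L$. By (8), we can choose $\sigma$ so that $\tilde\beta_{\tilde{\mathbf y}}=\beta^{\boldsymbol\xi}_{\sigma(\tilde{\mathbf y})}$ for all nonzero $\tilde{\mathbf y}\in\tilde Y$. In Steps 2–4, $J$ is an interval that is regular for both models.

*Step 2: each competing cell is a copy of a cell of $\mathscr T_J$.* Let $\tilde C\in\tilde{\mathscr T}_J$ be nonempty. Then $\tilde{\mathbf z}_{\tilde C}(v)=\mathbf w(v,\boldsymbol\xi)$, and (9) vanishes at $\boldsymbol\zeta=\boldsymbol\xi$ for all vertices of $\tilde C$. By Theorem 1, (10) vanishes at $\boldsymbol\zeta=\boldsymbol\xi$ for some $C\in\mathscr T_J$ of the same rank. By (a), these polynomials vanish identically. Write $\mathbf w(v,\boldsymbol\zeta)=\mathbf w(v,\mathbf 0)-\mathbf L\boldsymbol\zeta$ and compare coefficients in $\boldsymbol\zeta$. This gives

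$$\mathbf L^\top\mathbf L=\mathbf N_C,\qquad\mathbf L^\top\mathbf w(v,\mathbf 0)=\mathbf z_C(v),\qquad\mathbf L^\top\tilde{\mathbf y}=\sigma(\tilde{\mathbf y})\quad(\tilde{\mathbf y}\in\operatorname{vert}\tilde C).$$

The range of $\mathbf L$ lies in $\operatorname{span}\tilde C$ and has the same dimension. Hence $\mathbf V_{\tilde C}=\mathbf L^\top$ maps $\operatorname{span}\tilde C$ isometrically onto $\operatorname{span}C$. It agrees with $\sigma$ on $\operatorname{vert}\tilde C$, and

$$\mathbf V_{\tilde C}\,\tilde{\mathbf z}_{\tilde C}(v)=\mathbf z^{\boldsymbol\xi}_C(v).\tag{12}$$

For $\tilde{\mathbf y}\in\operatorname{vert}\tilde C$, it follows that $\sigma(\tilde{\mathbf y})\in\operatorname{span}C$ and

$$\sigma(\tilde{\mathbf y})^\top\mathbf z_C^{\boldsymbol\xi}(v)=\tilde{\mathbf y}^\top\tilde{\mathbf z}_{\tilde C}(v)=v-\beta^{\boldsymbol\xi}_{\sigma(\tilde{\mathbf y})}.$$

The piece $\sigma(\tilde{\mathbf y})$ is therefore active on all of $F^{\boldsymbol\xi}_C(v)$, so it is a vertex of $C$. Thus the polytope $\sigma(\tilde C):=\operatorname{conv}\sigma(\operatorname{vert}\tilde C)=\mathbf V_{\tilde C}\tilde C$ lies in $C$ and has the same dimension.

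The same argument applies to each nonempty facet of $\tilde C$. Its image lies in a cell of smaller dimension than $C$, and hence in a proper face of $C$. The relative boundary of $\sigma(\tilde C)$ is thus contained in that of $C$. For nested convex polytopes of equal dimension, this forces $\sigma(\tilde C)=C$.

*Step 3: $\sigma$ is a bijection on the cells of rank $d$.* Distinct cells of rank $d$ in $\mathscr T_J$ give distinct vertices $\mathbf z_C(v)$ of $K_v$, so the corresponding polynomial (11) is nonzero. By (a), their rate polynomials $q^{\boldsymbol\xi}_C$ are distinct.

Fix such a cell $C$. By Lemma 2, there is a word $\omega$ of length $d$ with $q_\omega=q_C^{\boldsymbol\xi}$ and $\kappa^{\boldsymbol\xi}_\omega>0$. All chains of $f^{\boldsymbol\xi}$ with word $\omega$ end in $C$. By (12), all competing chains with word $\omega$ end in cells $\tilde C$ with $\sigma(\tilde C)=C$. For each such $\tilde C$, the orthogonal map $\mathbf V_{\tilde C}$ carries the chains ending in $\tilde C$ bijectively to those ending in $C$. By (5) and (12), it preserves the functions $\ell_j$. Since $G=1$ at rank $d$, we obtain

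$$\tilde\kappa_\omega=\kappa^{\boldsymbol\xi}_\omega\cdot\big|\{\tilde C\in\tilde{\mathscr T}_J:\sigma(\tilde C)=C\}\big|.$$

Proposition 1 gives $\tilde\kappa_\omega=\kappa^{\boldsymbol\xi}_\omega$, so $C$ has exactly one preimage.

*Step 4: one orthogonal map serves the whole interval.* Let $\tilde C_1$ and $\tilde C_2$ correspond to the two endpoints of a bounded edge of $\tilde K_v$. They share a facet $\tilde D$, which is empty if $d=1$. The outer normals at the two ends of an edge are opposite, so the two cells lie on opposite sides of the hyperplane $\operatorname{span}\tilde D$. The maps $\mathbf V_{\tilde C_1}$ and $\mathbf V_{\tilde C_2}$ agree on this hyperplane, because both agree with $\sigma$ on $\operatorname{vert}\tilde D$.

By Step 3, $\sigma(\tilde C_1)$ and $\sigma(\tilde C_2)$ are distinct cells of $\mathscr T_J$ with the common facet $\sigma(\tilde D)$. They too lie on opposite sides of its span. Hence $\mathbf V_{\tilde C_1}=\mathbf V_{\tilde C_2}$. The graph of vertices and bounded edges of a polyhedron is connected, so all the maps of rank $d$ equal one orthogonal matrix $\mathbf U_J$.

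Every facet of $\tilde K_v$ contains a vertex, so $\tilde K_v$ is the intersection of the sets $\{\mathbf z:\tilde{\mathbf y}^\top(\mathbf z-\tilde{\mathbf z}_{\tilde C}(v))\le0\text{ for all }\tilde{\mathbf y}\in\tilde C\}$ over the cells $\tilde C$ of rank $d$. The same holds for $K_v^{\boldsymbol\xi}$. Step 3 and (12) now give

$$\mathbf U_J\tilde K_v=K^{\boldsymbol\xi}_v\qquad\text{for all }v\in J.\tag{13}$$

*Step 5: passing from one interval to the next.* The critical levels of the two models cut $(\inf f,\infty)$ into finitely many intervals, on each of which (13) holds. After another orthogonal change of the competitor's coordinates, $\tilde K_v=K_v^{\boldsymbol\xi}$ on the lowest interval, and hence also for $v\le\inf f$.

Suppose that this equality holds for all $v<v^*$, where $v^*$ is the left endpoint of a later interval $J$, and write $\mathbf U=\mathbf U_J$. The sublevel set at $v^*$ is both the closure of the union of the lower ones and the intersection of the higher ones. Therefore $\tilde K_{v^*}=K_{v^*}^{\boldsymbol\xi}$ and $\mathbf UK^{\boldsymbol\xi}_{v^*}=K^{\boldsymbol\xi}_{v^*}$.

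If $v^*$ is critical for $f$, the isometry $\mathbf z\mapsto\boldsymbol\xi+\mathbf U(\mathbf z-\boldsymbol\xi)$ preserves $K_{v^*}$ and fixes $\boldsymbol\xi$. By (b), $\mathbf U=\mathbf I$.

If $v^*$ is not critical for $f$, then the same pieces $\mathbf y$ define the facets of $K^{\boldsymbol\xi}_v$ for all $v\in J\cup\{v^*\}$. The map $\mathbf U$ permutes the facets of $K^{\boldsymbol\xi}_{v^*}$ and so induces a permutation $\tau$ of these pieces. Take $\mathbf z$ in the relative interior of the facet of $\mathbf y$. We have $\tilde f=f^{\boldsymbol\xi}$ on $K_{v^*}^{\boldsymbol\xi}$, and $\tilde f=f^{\boldsymbol\xi}\circ\mathbf U$ just outside it by (13). Hence the convex function $t\mapsto\tilde f(\mathbf z+t\mathbf y/\|\mathbf y\|)$ has left derivative $\|\mathbf y\|$ and right derivative $\|\tau(\mathbf y)\|$ at $t=0$. Thus $\|\tau(\mathbf y)\|\ge\|\mathbf y\|$ for all these $\mathbf y$, and equality holds because $\tau$ is a permutation. It follows that $\tau(\mathbf y)=\mathbf U\mathbf y$ and

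$$\beta^{\boldsymbol\xi}_{\tau(\mathbf y)}=v^*-(\mathbf U\mathbf y)^\top\mathbf U\mathbf z=\beta^{\boldsymbol\xi}_{\mathbf y}.$$

Hence $\mathbf UK_v^{\boldsymbol\xi}=K_v^{\boldsymbol\xi}$ for all $v\in J$.

In both cases, (13) gives $\tilde K_v=K^{\boldsymbol\xi}_v$ on $J$. By induction over the intervals, all sublevel sets agree, and $\tilde f=f^{\boldsymbol\xi}$ in the chosen coordinates. □

**Proof of Corollary 1.** The function $\max(h,0)$ is a maximum of linear functions of $\mathbf b$. It has infimum $0$, and it is nonconstant because a nonconstant convex function on $\mathbb R^m$ is unbounded above. Since $\boldsymbol\Sigma$ is positive definite, its reduced form has intercepts $\beta_{\mathbf y}=\mathbf y^\top\boldsymbol\xi_0$, where $\boldsymbol\xi_0$ is the projection of $\boldsymbol\Sigma^{-1/2}\boldsymbol\mu$ onto $\operatorname{span}Y$.

If $r(C)=0$, some affine combination of the vertices of $C$ vanishes. The same combination of the active pieces shows that the associated critical level is $0$. Hence $(0,\infty)$ is regular, and $p$ is analytic there by Proposition 1. The same is true of $\tilde p$, so $\tilde p=p$ on $(0,\infty)$. These values determine the distributions of the positive parts. □

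**Proof of Corollary 2.** By duality, the value (6) is the maximum of $\mathbf y^\top\boldsymbol\eta$ over $P=\{\mathbf y\ge\mathbf 0:(\mathbf I-\boldsymbol\Pi)\mathbf y\le\mathbf 1\}$. This set is bounded because $(\mathbf I-\boldsymbol\Pi)^{-1}$ is nonnegative. As $\pi_{ii}=0$, it meets the $i$-th coordinate axis exactly in the segment $[\mathbf 0,\mathbf e_i]$. Thus $h$ is finite and nonnegative, $d=m$, and $Y=\boldsymbol\Sigma^{1/2}\operatorname{vert}P$.

By Corollary 1 and Theorem 3, for $\boldsymbol\mu$ outside finitely many quadrics, any competing network is an equivalent model. Hence $\tilde m=m$, and there is an invertible matrix $\mathbf T$ with

$$\mathbf TP=\tilde P,\qquad\mathbf T^\top\tilde{\boldsymbol\Sigma}\mathbf T=\boldsymbol\Sigma,\qquad\mathbf T^\top\tilde{\boldsymbol\mu}=\boldsymbol\mu.$$

Both $P$ and $\tilde P$ generate the nonnegative orthant as a cone, so $\mathbf T$ permutes the coordinate half-axes. It then permutes the segments $[\mathbf 0,\mathbf e_i]$, so it is a permutation matrix. After relabeling, $\tilde P=P$, $\tilde{\boldsymbol\Sigma}=\boldsymbol\Sigma$, and $\tilde{\boldsymbol\mu}=\boldsymbol\mu$. Finally, for $i\ne j$ and small $t>0$,

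$$\max\{s:s\mathbf e_i+t\mathbf e_j\in P\}=1+\pi_{ij}t,$$

so $P$ determines $\boldsymbol\Pi$. □
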